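# On the Exact Minimax Rate for Curves with Many Irregularities, and Its Attainment by Tree-Shaped Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hall, Kerkyacharian and Picard (1999) introduced a class of regression functions having smoothness $s_2$, except on at most $C_32^{i\gamma}$ dyadic intervals of each length $2^{-i}$, where the smoothness drops to $s_1$. They showed that block thresholding attains the mean square rate for smooth functions when $\gamma$ and $C_3$ are small enough. We find the exact order of the minimax $L_p$ risk over this class, for $1\le p<\infty$, $0\le\gamma<1$ and arbitrary growth of $C_3$ with the sample size $n$. The rate changes form at $p=2(1-\gamma)$. One estimator attains it for all these losses and classes, knowing only a bound on the noise level and an integer $N\ge s_2$. The upper bound holds for sub-Gaussian errors. The matching lower bound is proved for normal errors, $s_1\le N-1$ and $C_3$ above a fixed constant. In that setting we also show that, if $\gamma>0$ and the irregularities are sparse but govern the rate, then symmetric shrinkage in fixed blocks of at most polylogarithmic length loses a power of $\log n$ in mean squared error.

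*Key words and phrases:* Adaptivity, block thresholding, Cantor set, convergence rate, nonparametric regression, oracle inequality, tree pruning.

## 1. Introduction

Pooling neighbouring wavelet coefficients can remove the logarithmic factor that term-by-term thresholding puts into convergence rates. Hall, Kerkyacharian and Picard (1999), henceforth HKP, proved this for a class $\mathcal H$ of curves that may have jumps, chirps and Doppler oscillations. Their theorem concerns mean squared error. It assumes that $\gamma<(2s_1+1)/(2s_2+1)$ and limits the growth of $C_3$, so that the irregularities have no effect on the rate. Cai (2002) obtained the same rate with blocks of length proportional to $\log n$, and Li and Xiao (2007) treated long-memory errors. As far as we know, the minimax rate over $\mathcal H$ has not been determined in cases where the irregularities matter, nor has the point at which they begin to matter.

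In this paper we answer both questions for every $L_p$ loss with $1\le p<\infty$, with no logarithmic gap between the upper and lower bounds. The lower bound assumes normal errors, $C_3$ above a fixed constant, and $s_1\le N-1$, where $N-1$ is the degree of the polynomials used to define $\mathcal H$. The upper bound needs none of these three assumptions.

An example shows what is gained. Take a Lipschitz curve ($s_2=1$) which may be merely bounded ($s_1=0$) near a set of dimension $\gamma=1/3$, and let $C_3$ be a large constant. This case lies on the boundary that HKP exclude. The minimax mean squared error is of order $n^{-2/3}$, and our estimator attains it. The maximum risk of the HKP estimator is at least of order $n^{-2/3}(\log n)^{8/9}$. No fixed block length of at most polylogarithmic size brings it below $n^{-2/3}(\log n)^{4/9}$.

The reason is that an irregularity visible on a short interval is visible on every longer interval containing it. The important coefficients therefore lie in a tree. When $\gamma>0$, their positions can be described at a bounded cost per coefficient. Fixed blocks fit such a tree poorly. We instead choose the block to be retained at each level by pruning a tree, using only the coefficients at that level and finer ones.

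Penalized pruning is a familiar device. See Donoho (1997), Akakpo (2012), and, for tree-structured wavelet rules, Autin, Freyermuth and von Sachs (2011). Our control of noise by counting trees is the usual one in model selection (Birgé and Massart (2001)). For $p=2$, oracle inequalities from that literature, combined with our Proposition 3.1, would give a similar upper bound for ordinary pruning. For other losses, Chesneau (2008) studied block thresholding over Besov balls, and Schmidt-Hieber (2013) obtained optimality in all $L_p$ norms at once over Hölder balls. Those classes do not reflect the clustering on which our rates depend. The contributions here are the level-dependent pruning and its $L_p$ oracle inequality, the exact rates over $\mathcal H$, and the lower bound for fixed blocks.

Section 2 gives the model and the estimator, and Section 3 describes $\mathcal H$. The main results are stated and discussed in Section 4. Proofs are collected in Section 5.

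## 2. Model and Estimators

We observe
$$Y_m=g(x_m)+\epsilon_m,\qquad x_m=m/n,\quad 1\le m\le n,$$
where $g$ is bounded and measurable on $[0,1]$. We assume that, for a known $V>0$ and all real $t_1,\dots,t_n$,
$$E\exp\Big(\sum t_m\epsilon_m\Big)\le\exp\Big(\tfrac12V^2\sum t_m^2\Big).\tag{2.1}$$
This covers independent centred errors that are bounded by $V$, and centred normal errors whose covariance matrix has norm at most $V^2$. The norm of $L_p[0,1]$ is written $\|\cdot\|_p$.

Fix an integer $N\ge1$. "Polynomial" will mean one of degree less than $N$. Let $n\ge\max(3,2N)$, and let $J$ be the largest integer with $N2^J\le n$. A *cell* of level $\ell(I)=i$ is an interval $I=(j2^{-i},(j+1)2^{-i}]$ with $0\le j<2^i$. Write $\mathcal D_i$ for the set of these cells, and put $\mathcal D=\bigcup_{i<J}\mathcal D_i$. The two halves of a cell are its children.

Put $\langle f,h\rangle=\sum_m f(x_m)h(x_m)$. For $i\le J$, let $\Pi_i$ be the corresponding projection onto the functions that are polynomial on each cell of level $i$. For $I\in\mathcal D$, consider the functions that vanish outside $I$, are polynomial on each child of $I$, and are orthogonal to polynomials. They form a space of dimension $N$. Let the vector $\psi_I$ list an orthonormal basis of it. These are discrete multiwavelets of the kind introduced by Alpert, Beylkin, Coifman and Rokhlin (1993). Define vectors in $\mathbb R^N$ by
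$$y_I=\langle Y,\psi_I\rangle/V,\qquad\theta_I=\langle g,\psi_I\rangle/V,\qquad z_I=y_I-\theta_I .$$

A *tree* is a subset of $\mathcal D$, possibly empty, that contains all the ancestors of its members. Let $[S]$ be the smallest tree containing $S$. Give the root $(0,1]$ the cost $c_I=1+\log n$ and every other cell the cost $c_I=1$, and put $F(T)=\sum_{I\in T}c_I$. For a constant $\lambda>0$ and $0\le i<J$, define
$$G_i(T)=\sum_{I\in T,\ \ell(I)\ge i}|y_I|^2-\lambda F(T).$$
Since $G_i$ is additive over cells, the union of two maximizing trees is again a maximizer. Let $U_i$ be the largest maximizing tree. A cell of level $i$ is *retained* if it belongs to $U_i$, and *discarded* otherwise. Our estimator is
$$\hat g=\Pi_0Y+V\sum_{I\ \mathrm{retained}}y_I\cdot\psi_I.\tag{2.2}$$

Given the $y_I$, the selection takes $O(n)$ operations. One first runs the recursion $W(I)=|y_I|^2-\lambda c_I+\sum_{I'}W(I')_+$, where $I'$ ranges over the children of $I$ in $\mathcal D$. For each $i$ one then reruns it on the levels $k<i$ with $|y_I|^2$ replaced by zero, which takes $O(2^i)$ steps. A cell of level $i$ is retained when the resulting values at it and at all its ancestors are nonnegative.

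## 3. The Class of Functions, $\mathcal H$

Following HKP, let $\mathcal H=\mathcal H(s_1,s_2,\gamma,C_1,C_2,C_3,N,v)$ consist of the measurable $g$ with the following property. For each $i\ge0$ there is a set $S_i$ of at most $C_32^{i\gamma}$ integers such that, for $0\le j<2^i$, some polynomial agreeing with $g$ at $j2^{-i}$ approximates $g$ on $[j2^{-i},(j+v)2^{-i}]\cap[0,1]$ with uniform error at most
$$C_12^{-is_1}\quad\text{if }j\in S_i,\qquad\qquad C_22^{-is_2}\quad\text{if }j\notin S_i .$$
Smooth curves with jumps correspond to $s_1=\gamma=0$, with $C_3$ proportional to the number of jumps. For chirps and Dopplers see Proposition 3.1 of HKP.

Let $\omega(I)$ be the infimum of $\sup_I|g-\pi|$ over polynomials $\pi$, and put $\tau_i=V(2^i/n)^{1/2}$. A cell $I\in\mathcal D$ is *active* if $\omega(I)>\tau_{\ell(I)}$. Let $A$ be the set of active cells and $A_i=A\cap\mathcal D_i$. For $S\subseteq\mathcal D_i$ and $k\le i$, let $t_k(S)$ be the number of cells of level $k$ that contain a member of $S$. Finally, put $Q_i=\min(2^i,C_32^{i\gamma})$.

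**Proposition 3.1.** *For every $g$, the set $A$ is a tree. Suppose that $g\in\mathcal H$ and $v\ge1$, and let $k_2$ be the least $i\ge0$ with $C_22^{-is_2}\le\tau_i$. Then, for $k_2\le i<J$ and $k\le i$,*
$$t_k(A_i)\le\min(2^k,Q_{\max(k,k_2)}).$$

The next result supplies functions for the lower bounds. Let $w$ be a B-spline of degree $N-1$ with $N+1$ distinct knots in $(0,1)$, scaled to have maximum one. For $I=(j2^{-i},(j+1)2^{-i}]$ put $w_I(x)=w(2^ix-j)$.

**Proposition 3.2.** *Let $0\le s_1\le N-1$. There is a constant $\eta_0>0$, depending only on $w,N,v,C_1$, for which the following holds. Let $\mathcal C$ be a finite family of disjoint cells. Let $\xi_k$ be the number of its members of level at most $k$, plus the number of cells of level $k$ that strictly contain a member. If*
$$(N+1)(v+2)\,\xi_k\le C_32^{k\gamma}\quad\text{for all }k\ge0,$$
*then $\sum_{I\in\mathcal C}a_Iw_I\in\mathcal H$ whenever $|a_I|\le\eta_0|I|^{s_1}$ for all $I$.*

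## 4. Main Results

We refer to the following as conditions (C). The errors satisfy (2.1), $\lambda\ge8N+40$, and the parameters
$$0\le s_1<s_2\le N,\qquad0\le\gamma<1,\qquad C_1,C_2>0,\qquad v\ge1$$
are fixed. The number $C_3\ge1$ may depend on $n$ in any way. Define
$$\nu_1=n^{1/(2s_1+1)},\qquad\nu_2=n^{1/(2s_2+1)},\qquad\kappa=\min(1,C_3\nu_1^{\gamma-1}),\qquad L=\log(e/\kappa).$$
Thus $\kappa$ is the proportion of $[0,1]$ that the irregularities may occupy at resolution $1/\nu_1$. Put
$$\rho_n(p)=n^{-s_2/(2s_2+1)}+n^{-s_1/(2s_1+1)}\,\Phi_p,$$
where
$$\Phi_p=\begin{cases}\kappa^{1/(2-2\gamma)}&\text{if }p<2(1-\gamma),\\ (\kappa L)^{1/p}&\text{if }p=2(1-\gamma),\\ \kappa^{1/p}&\text{if }p>2(1-\gamma)\text{ and }\gamma>0,\\ \kappa^{1/p}L^{(s_1+1/p)/(2s_1+1)}&\text{if }p>2\text{ and }\gamma=0.\end{cases}$$
Let $C_0=(N+1)(v+2)$ if $\gamma=0$, and $C_0=2(N+1)(v+2)/(1-2^{-\gamma})$ if $\gamma>0$.

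**Theorem 4.1.** *Assume conditions (C), and let $1\le p<\infty$. There are constants $K$ and $n_0$, not depending on $n$ or $C_3$, such that the following hold for $n\ge n_0$.*

*(i) With $r=\min\{p,(\lambda-4)/16\}$, the estimator (2.2) satisfies*
$$\sup_{g\in\mathcal H}\big(E\|\hat g-g\|_p^r\big)^{1/r}\le K\rho_n(p).$$

*(ii) If the errors are independent $\mathrm N(0,\sigma^2)$ with $\sigma>0$, and if $s_1\le N-1$ and $C_3\ge C_0$, then every estimator $\tilde g$ satisfies*
$$\sup_{g\in\mathcal H}E\|\tilde g-g\|_p\ge K^{-1}\rho_n(p).$$

**Remark 4.1.** *Adaptivity.* The estimator depends only on $N$, $V$ and $\lambda$. Since $(\lambda-4)/16>2$, the single choice $\lambda=8N+40$ covers mean integrated squared error, and also $E\|\hat g-g\|_p$ for every finite $p$.

**Remark 4.2.** *When the irregularities affect the rate.* Under the assumptions of part (ii), the minimax mean integrated squared error is of order $n^{-2s_2/(2s_2+1)}$ if and only if
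$$C_3=O\big(n^{1/(2s_2+1)-\gamma/(2s_1+1)}\big)\ \text{ when }\gamma>0,\qquad C_3=O\big(n^{1/(2s_2+1)}/\log n\big)\ \text{ when }\gamma=0.$$
In particular, the boundary $\gamma=(2s_1+1)/(2s_2+1)$ is allowed when $C_3$ is bounded. The growth condition printed in HKP permits an extra factor $n^\delta$ "for all $\delta>0$". Part (ii) shows that this is slightly too generous. It should be read with a negative $\delta$, which is enough for the bound (5.10) of their proof.

Part (i) follows from an inequality that holds for each function $g$ separately. For $q\ge1$ and nonempty $S\subseteq\mathcal D_i$, define
$$\Lambda_q(S)=(\log n)^q+\sum_{k=0}^i(i-k+1)^{q-1}t_k(S),$$
and put $\Lambda_q(\emptyset)=0$. Note that $\Lambda_1(S)=F([S])\le\Lambda_q(S)$. From now on $q=\max(1,p/2)$. Define $R_J^p=2^{-J}\sum_{I\in\mathcal D_J}\omega(I)^p$ and, for $i<J$,
$$R_i^p=2^{-i}\Big[\tau_i^p\Lambda_1(A_i)+\min_{S\subseteq\mathcal D_i}\Big\{\tau_i^p\Lambda_q(S)+\sum_{I\in\mathcal D_i\setminus S}\omega(I)^p\Big\}\Big].$$

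**Theorem 4.2.** *Assume (2.1) and $\lambda\ge8N+40$. There is an event $\Omega$, of probability at least $1-n^{-(\lambda-4)/16}$, such that for every bounded measurable $g$ and $1\le p<\infty$,*
$$\big(E\|\hat g-g\|_p^p1_\Omega\big)^{1/p}\le K\Big\{\tau_0+\Big(\sum_{i=0}^JR_i^\alpha\Big)^{1/\alpha}\Big\},\tag{4.1}$$
*where $\alpha=p$ if $p\le2$ and $\alpha=1$ if $p>2$. For $p=2$ we also have*
$$E\|\hat g-g\|_2^21_\Omega\le K\Big[\tau_0^2\{1+F(A)\}+\sum_{I\in\mathcal D\setminus A}|I|\,\omega(I)^2+R_J^2\Big].\tag{4.2}$$
*Here $K$ depends only on $N$, $\lambda$ and $p$.*

**Remark 4.3.** *The price of locating coefficients.* If $t_k(S)$ decreases geometrically as $k$ moves down from $i$, then $\Lambda_q(S)$ is at most of order $|S|+(\log n)^q$. A clustered set of coefficients thus costs a constant per member, however sparse it is within its level.

We next consider fixed blocks. Let $n=2^{J'}$. Let $\phi,\psi$ be a bounded orthonormal scaling function and wavelet supported on $[0,v]$, with $\psi_{ij}(x)=2^{i/2}\psi(2^ix-j)$ and $\phi_{ij}$ defined likewise. The empirical coefficients used by HKP are
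$$\hat\beta_{ij}=n^{-1/2}\sum_mY_m\int\phi_{J'm}\psi_{ij},\qquad i<J'.$$
At each level, divide the indices $j$ into consecutive blocks of length $l$. Call a block *interior* if all its indices lie in $[v,2^i-v]$. Say that $\tilde g$ is *horizontal with block length $l$* if it has two properties:

* On each interior block, its vector of wavelet coefficients is a scalar multiple of the empirical one. The scalar may depend on all the data.
* Exchanging the empirical coefficients of two interior blocks of one level, with all others held fixed, exchanges their estimates.

Examples are the HKP estimator, the block rules of Cai (1999, 2002), term-by-term thresholding, and the levelwise empirical Bayes rule of Johnstone and Silverman (2005).

**Proposition 4.1.** *Make the assumptions of Theorem 4.1(ii), with $\gamma>0$. Suppose that $\kappa\le n^{-\delta}$ and $1\le l\le(\log n)^b$ for fixed $\delta,b>0$. Then there is a constant $K$ such that, for large dyadic $n$, every horizontal estimator with block length $l$ satisfies*
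$$\sup_{g\in\mathcal H}E\|\tilde g-g\|_2^2\ge K^{-1}n^{-2s_1/(2s_1+1)}\,\kappa\,\big\{l^{-\gamma}\max(l,\log n)\big\}^{1-\gamma/(2s_1+1)} .$$

The quantity in braces is at least $(\log n)^{1-\gamma}$. Hence these estimators lose a power of $\log n$ whenever the second term of $\rho_n(2)$ is at least of the order of the first.

**Remark 4.4.** *Scope.* The condition $s_1\le N-1$ always holds for jumps. In general it can be met by raising $N$ by one, which enlarges $\mathcal H$ and leaves $\rho_n(p)$ unchanged. We do not claim that the rate is sharp when $s_1>N-1$. The lower bounds concern the whole of $\mathcal H$, not subclasses such as Dopplers. Proposition 4.1 does not cover data-driven block lengths, such as those of Cai and Zhou (2009).

## 5. Proofs

We write $a\lesssim b$ for $a\le Kb$, where $K$ does not depend on $n$, $C_3$ or $g$, and $a\asymp b$ if also $b\lesssim a$. In the proof of Theorem 4.2 the constants depend only on $N,\lambda,p$.

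**Proof of Proposition 3.1.** If $I\subseteq I'$ and $I$ is active, then $\omega(I')\ge\omega(I)>\tau_{\ell(I)}\ge\tau_{\ell(I')}$. So $A$ is a tree. An active cell of level $k\ge k_2$ has $\omega(I)>C_22^{-ks_2}$, so its index lies in $S_k$. This proves the bound for $k\ge k_2$. For $k<k_2$, use $t_k(A_i)\le t_{k_2}(A_i)$. ∎

**Proof of Proposition 3.2.** Let $H=[j2^{-k},(j+v)2^{-k}]$. If $H$ contains no knot of any $w_I$, then the sum is a polynomial on $H$. A member of level at most $k$ has knots in at most $(N+1)(v+1)$ such intervals, and a cell of level $k$ meets at most $v+2$ of them. Hence we may take $S_k$ to index the intervals that contain a knot.

On any interval of length $h$, the spline $w$ is within $O\{\min(1,h^{N-1})\}=O(h^{s_1})$ of a polynomial. So each $a_Iw_I$ is within $O(\eta_02^{-ks_1})$ of a polynomial on $H$. At most $v+2$ members of level at most $k$ meet $H$. The remaining terms have disjoint supports, so their sum is bounded by $\eta_02^{-ks_1}$. Shifting the approximating polynomial to agree with $g$ at $j2^{-k}$ at most doubles the error. Now choose $\eta_0$ small. ∎

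**Proof of Theorem 4.2.** Put $\mu=(\lambda-4)/4$, so that $\mu\ge2N+9$.

*Part (a): Properties of the basis.* A cell $I$ of level at most $J$ contains $n_I\ge N$ design points, and $n|I|/2\le n_I\le2n|I|$. Let $d=\lfloor n_I/N\rfloor$. The first $dN$ of these points split into $d$ arithmetic progressions of $N$ points, with spacing $d/n\ge|I|/(4N)$. Lagrange interpolation on each progression, followed by averaging, gives
$$\sup_I\pi^2\lesssim(n|I|)^{-1}\sum_{x_m\in I}\pi(x_m)^2\tag{5.1}$$
for all polynomials $\pi$. Consequently
$$\|Vu\cdot\psi_I\|_\infty\lesssim\tau_{\ell(I)}|u|\quad(I\in\mathcal D),\qquad\sup_I|g-\Pi_Jg|\lesssim\omega(I)\quad(I\in\mathcal D_J).\tag{5.2}$$
Since $\psi_I$ is orthogonal to polynomials, Bessel's inequality gives
$$|\theta_I|^2\le2\omega(I)^2/\tau_{\ell(I)}^2.\tag{5.3}$$
In particular, $|\theta_I|^2\le2$ for inactive cells.

Put $\delta_I=z_I$ for retained cells and $\delta_I=-\theta_I$ for discarded ones. Then
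$$\hat g-g=\Pi_0\epsilon+V\sum_{I\in\mathcal D}\delta_I\cdot\psi_I+(\Pi_Jg-g).\tag{5.4}$$
Let $\Delta_i^p=2^{-i}\tau_i^p\sum_{I\in\mathcal D_i}|\delta_I|^p$. We claim that
$$\Big\|V\sum\delta_I\cdot\psi_I\Big\|_p\lesssim\Big(\sum_{i<J}\Delta_i^\alpha\Big)^{1/\alpha}.\tag{5.5}$$
For $p=1$ and $p>2$ this follows from (5.2) and the triangle inequality over levels. For $p=2$ it follows from (5.1) and orthonormality. For $1<p<2$, apply the Riesz–Thorin theorem to the linear map $(u_I)\mapsto V\sum u_I\cdot\psi_I/\tau_{\ell(I)}$, giving the index $I$ the mass $|I|$.

*Part (b): Noise on trees.* Let $\zeta$ be a vector of $d$ orthonormal coordinates of $\epsilon/V$, and let $X$ be an independent standard normal vector. By (2.1),
$$Ee^{|\zeta|^2/4}=Ee^{\zeta\cdot X/\sqrt2}\le Ee^{|X|^2/4}=2^{d/2}.\tag{5.6}$$
A *branch at* $H\in\mathcal D$ is a set $C\subseteq\mathcal D$ of subcells of $H$ which contains $H$ and the parent of each of its other members. There are at most $4^t$ such branches of size $t$. Define
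$$Z_H=\max_C\Big(\sum_{I\in C}|z_I|^2-\mu|C|\Big)_+,$$
the maximum being over branches at $H$. Since $4\cdot2^{N/2}e^{-\mu/4}\le1/2$, Markov's inequality and (5.6) give, for $x\ge0$,
$$P(Z_H>x)\le\sum_{t\ge1}(4\cdot2^{N/2}e^{-\mu/4})^te^{-x/4}\le e^{-x/4}.\tag{5.7}$$
Let $\Omega=\{Z_{(0,1]}\le\mu\log n\}$. Then $P(\Omega^c)\le n^{-\mu/4}$, and on $\Omega$,
$$\sum_{I\in T}|z_I|^2\le\mu F(T)\quad\text{for every tree }T.\tag{5.8}$$

The trees $U_i$ are nested. Indeed, $G_i$ gives each cell at least the weight that $G_{i+1}$ does, so
$$G_i(U_i\cup U_{i+1})-G_i(U_i)\ge G_{i+1}(U_{i+1})-G_{i+1}(U_i\cap U_{i+1})\ge0 .$$
As $U_i$ is the largest maximizer, $U_{i+1}\subseteq U_i$.

*Part (c): Retained cells.* We show that
$$E\sum_{I\in U_i\cap\mathcal D_i}|z_I|^p1_\Omega\lesssim\Lambda_1(A_i),\qquad E\sum_{I\in U_0}|z_I|^21_\Omega\lesssim|A|.\tag{5.9}$$

If $A_i$ is empty, then no cell of level at least $i$ is active. By (5.3) and (5.8), on $\Omega$,
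$$0\le G_i(U_i)\le4|U_i|+(2\mu-\lambda)F(U_i)\le-2\mu F(U_i),$$
so $U_i$ is empty.

Otherwise, let $D$ be the tree formed by $[A_i]$ and the active cells of level greater than $i$. For a cell $H\in\mathcal D\setminus D$ whose parent is in $D$, let $C=\{I\in U_i:I\subseteq H\}$. This set is empty or a branch at $H$, and its members of level at least $i$ are inactive. Removing $C$ from $U_i$ leaves a tree, so optimality gives
$$\lambda|C|\le\sum_{I\in C,\ \ell(I)\ge i}|y_I|^2\le4|C|+2\sum_{I\in C}|z_I|^2 .$$
Thus $\sum_C|z_I|^2\ge2\mu|C|$. It follows that $\sum_C|z_I|^2\le2Z_H$ and $|C|\le Z_H$. Hence $\sum_C|z_I|^p\lesssim Z_H^q$, which has bounded mean by (5.7).

Each retained cell of level $i$ lies in $A_i$, or in one of these branches with $\ell(H)\le i$. There are at most $2|[A_i]|$ such cells $H$, and $E|z_I|^p\lesssim1$ by (5.6). This proves the first part of (5.9). For the second, take $i=0$, so that $D=A$, and sum over all $H$, of which there are at most $2|A|$.

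*Part (d): Discarded cells.*

**Lemma 5.1.** *For every tree $T$, the sum of $|y_I|^2$ over the discarded cells of $T$ is at most $\lambda F(T)$.*

*Proof.* Put $U_{-1}=\mathcal D$, and let $T_k=T\cap(U_{k-1}\setminus U_k)$ for $0\le k<J$. These sets are disjoint. By nesting, a discarded cell $I\in T$ lies in $T_k$ for some $k\le\ell(I)$. The set $U_k\cup T_k=U_k\cup(T\cap U_{k-1})$ is a tree, so optimality of $U_k$ gives
$$\sum_{I\in T_k,\ \ell(I)\ge k}|y_I|^2\le\lambda\sum_{I\in T_k}c_I .$$
Now sum over $k$. ∎

Together with (5.8), the lemma shows that on $\Omega$, for every tree $T$,
$$\sum_{I\in T\ \mathrm{discarded}}|\theta_I|^2\le3\lambda F(T).\tag{5.10}$$

**Lemma 5.2.** *Let $S\subseteq\mathcal D_i$ with $i<J$. Suppose that $u_I\ge0$ and $\sum_{I\in S'}u_I\le F([S'])$ for all $S'\subseteq S$. Then $\sum_{I\in S}u_I^{p/2}\lesssim\Lambda_q(S)$.*

*Proof.* Assume that $S$ is nonempty. If $p\le2$, the sum is at most $\sum(1+u_I)\le2\Lambda_1(S)$. Now let $q=p/2>1$. Taking $S'$ to be a single cell shows that $u_I\le h$, where $h=i+1+\log n\lesssim\log n$. For $x\ge0$ take $S'=\{I\in S:u_I>x\}$. The finest $\lfloor x\rfloor$ levels of $[S']$ contain at most $x|S'|$ cells, and so
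$$\sum_{I\in S}(u_I-x)_+\le F([S'])-x|S'|\le\log n+\sum_{k\le i-\lfloor x\rfloor}t_k(S).$$
Multiply by $q(q-1)x^{q-2}$ and integrate over $0<x<h$. This gives
$$\sum_{I\in S}u_I^q\le q\Big\{h^{q-1}\log n+\sum_{k\le i}(i-k+1)^{q-1}t_k(S)\Big\}\lesssim\Lambda_q(S).\qquad∎$$

*Part (e): Conclusion.* Fix $S\subseteq\mathcal D_i$. By (5.10), on $\Omega$ we may apply Lemma 5.2 with $u_I=|\theta_I|^2/(3\lambda)$ for discarded cells and $u_I=0$ for the others. For discarded cells outside $S$ use (5.3), and for retained cells use (5.9). Minimizing over $S$ gives $E\Delta_i^p1_\Omega\lesssim R_i^p$.

By (5.1), (5.2) and (5.6), we have $E\|\Pi_0\epsilon\|_p^p\lesssim\tau_0^p$ and $\|\Pi_Jg-g\|_p\lesssim R_J$. So (4.1) follows from (5.4) and (5.5), with Minkowski's inequality when $p>2$.

For $p=2$, note that $\sum_i\Delta_i^2=\tau_0^2\sum_{\mathcal D}|\delta_I|^2$. All retained cells lie in $U_0$. Apply the second part of (5.9) to them, (5.10) to the discarded cells of $A$, and (5.3) to the rest. This proves (4.2). ∎

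**Proof of Theorem 4.1(i).**

*Part (a): The event $\Omega^c$.* For $g\in\mathcal H$ we have $\omega(I)\le\max(C_1,C_2)$. Let $\zeta^*$ be the largest absolute value among the coordinates of the $z_I$ and the orthonormal coordinates of $\Pi_0\epsilon/V$. By (5.2)–(5.4), $\|\hat g-g\|_\infty\lesssim(1+\zeta^*)\log n$. By (5.6), $E(\zeta^*)^{2r}\lesssim(\log n)^r$. Since $r\le\mu/4$, the Cauchy–Schwarz inequality gives
$$\big(E\|\hat g-g\|_p^r1_{\Omega^c}\big)^{1/r}\lesssim(\log n)^{3/2}n^{-1/2}\lesssim\nu_2^{-s_2}.$$
Since also $r\le p$, it remains to bound the right-hand side of (4.1) or (4.2).

*Part (b): Coarse and fine levels.* Put $a_i=C_22^{-is_2}$ and $b_i=C_12^{-is_1}$. All but at most $Q_i$ cells of level $i$ have $\omega(I)\le a_i$, and the others have $\omega(I)\le b_i$. Let $k_1$ be the smaller of $J$ and the least $i\ge0$ with $b_i\le\tau_i$. Then $2^{k_1}\asymp\nu_1$ and $2^{k_2}\asymp\nu_2$, and $k_2<k_1$ for large $n$.

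Put $M=\kappa\nu_1^{1-\gamma}$, and define the real number $k_*$ by $2^{k_*(1-\gamma)}=M$. Then $2^{k_*}=\nu_1\kappa^{1/(1-\gamma)}$ and $|k_1-k_*|\lesssim L$. Moreover,
$$Q_i\asymp\min(2^i,M2^{i\gamma})\quad(i\le k_1),\qquad2^{-i}Q_i\lesssim\kappa\quad(i\ge k_1).$$

For $i\le k_2$, take $S=\mathcal D_i$. This gives $R_i\lesssim\tau_i+(\log n)^{q/p}2^{-i/p}\tau_i$. The factor $2^{-i/p}\tau_i$ is smaller than $\tau_{k_2}$ by a fixed power of $n$, uniformly in $i\le k_2$. Hence $\sum_{i\le k_2}R_i\lesssim\tau_{k_2}\asymp\nu_2^{-s_2}$.

For $k_1\le i<J$ the set $A_i$ is empty. Taking $S=\emptyset$ gives $R_i\lesssim a_i+\kappa^{1/p}b_i$, and this holds for $i=J$ too. If $s_1>0$ the $b_i$ decrease geometrically, and if $s_1=0$ then $J-k_1$ is bounded. In either case
$$\sum_{i=k_1}^JR_i\lesssim\nu_2^{-s_2}+\kappa^{1/p}\nu_1^{-s_1}\lesssim\rho_n(p).$$

*Part (c): Intermediate levels.* Let $k_2<i<k_1$. Taking $S=A_i$ gives
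$$R_i^p\lesssim a_i^p+2^{-i}\tau_i^p\{Q_i+\Lambda_q(A_i)\},\tag{5.11}$$
and $\sum_{i>k_2}a_i\lesssim\nu_2^{-s_2}$. Write
$$\Gamma_i=2^{-i}\tau_i^pQ_i\asymp\min\big\{\tau_i^p,\ \kappa\nu_1^{-ps_1}(2^i/\nu_1)^{p/2-1+\gamma}\big\}.\tag{5.12}$$
Up to constants, the first term is the smaller one for $i\le k_*$ and the second for $i\ge k_*$. If $\gamma>0$, we shall also use $Q_k\le2^{-\gamma(i-k)}Q_i$ for $k\le i$. There are four cases.

*Case 1: $\gamma>0$ and $p>2(1-\gamma)$.* Proposition 3.1 gives $\Lambda_q(A_i)\lesssim Q_i+(\log n)^qQ_{k_2}$. By (5.12), $\sum\Gamma_i^{1/p}\lesssim\kappa^{1/p}\nu_1^{-s_1}$. Also,
$$2^{-i}\tau_i^pQ_{k_2}\lesssim\kappa\nu_1^{-ps_1}(\nu_2/2^i)^\gamma(2^i/\nu_1)^{p/2-1+\gamma}\lesssim\kappa\nu_1^{-ps_1}(\nu_2/\nu_1)^{\min(\gamma,\,p/2-1+\gamma)} .$$
The last factor is a negative power of $n$. It absorbs both $(\log n)^q$ and the sum over levels.

*Case 2: $p\le2(1-\gamma)$ and $p<2$.* Here $q=1$, and Proposition 3.1 gives $\Lambda_1(A_i)\lesssim2^{k_2}+\sum_{k\le i}Q_k$. Since $p<2$, the first term contributes $\sum_{i>k_2}2^{(k_2-i)/p}\tau_i\lesssim\tau_{k_2}$. The second term is $O[Q_i\{1+(i-k_*)_+\}]$, and it is $O(Q_i)$ if $\gamma>0$.

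If $p<2(1-\gamma)$, the bound (5.12) decreases geometrically on both sides of $k_*$. Therefore
$$\sum_i\big[\Gamma_i\{1+(i-k_*)_+\}\big]^{1/p}\lesssim(2^{k_*}/n)^{1/2}=\nu_1^{-s_1}\kappa^{1/(2-2\gamma)} .$$
If $p=2(1-\gamma)$, then $\gamma>0$ and $\sum\Gamma_i\lesssim\kappa L\nu_1^{-ps_1}$. This suffices because $\alpha=p$ in (4.1).

*Case 3: $\gamma=0$ and $p>2$.* Now $t_k(A_i)\lesssim\min(2^k,M)$ for all $k\le i$. Also $(\log n)^q\lesssim ML^q$, because either $M\ge\nu_1^{1/2}$ or $L\asymp\log n$. Hence $\Lambda_q(A_i)\lesssim ML^q$, and likewise $\Lambda_1(A_i)\lesssim ML$.

Put $\nu'=\nu_1L^{-1/(2s_1+1)}$. Use (5.11) when $2^i\le\nu'$, and take $S=\emptyset$ otherwise. These choices give, respectively,
$$R_i\lesssim a_i+(M2^{-i})^{1/p}\tau_iL^{1/2},\qquad R_i\lesssim a_i+(M2^{-i})^{1/p}(b_i+\tau_iL^{1/p}).$$
Apart from the $a_i$, the resulting geometric series sum to at most a constant multiple of
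$$(M/\nu')^{1/p}(\nu')^{-s_1}+(\kappa L)^{1/p}\nu_1^{-s_1}.$$
The first term equals $\nu_1^{-s_1}\Phi_p$. The second is no larger, since $p>2$.

*Case 4: $\gamma=0$ and $p=2$.* We use (4.2). By Proposition 3.1 and Part (b),
$$F(A)\lesssim\log n+2^{k_2}+\sum_{i<k_1}Q_i\lesssim\nu_2+ML .$$
The sum over inactive cells, together with $R_J^2$, is at most a constant multiple of
$$\sum_{i\le J}\min(a_i,\tau_i)^2+n^{-1}\sum_{i<k_1}Q_i+\kappa\sum_{i=k_1}^Jb_i^2\lesssim(\nu_2+ML)/n .$$
Finally, $(\nu_2+ML)/n=\nu_2^{-2s_2}+\kappa L\nu_1^{-2s_1}$. ∎

**Proof of Theorem 4.1(ii).**

*Part (a): Reduction to testing.* Suppose that each of several disjoint intervals $H$ carries a finite set of candidate functions supported in $H$, at mutual $L_p$ distance at least $2d_H$. Suppose that every sum of one candidate from each interval lies in $\mathcal H$. Suppose also that each interval has either

* two candidates, whose data distributions have Kullback–Leibler divergence at most $1/2$; or
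* $2^h$ candidates, $h\ge2$, with pairwise divergences at most $(h\log2)/4$.

Choose the candidates independently and uniformly. Observations outside $H$ are then independent of the choice made in $H$. By Pinsker's inequality or Fano's lemma (Tsybakov (2009), Chapter 2), any rule misidentifies that choice with probability at least $1/4$. Apply this to the rule that picks the candidate nearest to $\tilde g$ in $L_p(H)$. Let $X$ be the sum of $d_H^p$ over the misidentified intervals, and let $d^p=\sum d_H^p$. Then $\|\tilde g-g\|_p\ge X^{1/p}\ge Xd^{1-p}$, and so
$$\sup_{g\in\mathcal H}E\|\tilde g-g\|_p\ge\tfrac14\Big(\sum_Hd_H^p\Big)^{1/p}.\tag{5.13}$$

Below, $\eta>0$ is a small constant. For a cell $I$ of level $i$ with $2^i\le\nu_1$, the *standard pair* consists of $0$ and $\eta(2^i/n)^{1/2}w_I$. Its divergence is at most $\eta^2/\sigma^2$, its amplitude is at most $\eta|I|^{s_1}$, and $d_I^p\asymp2^{-i}(2^i/n)^{p/2}$.

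*Part (b): The smooth term.* Use such a pair in every cell of level $i=\lfloor\log_2\nu_2\rfloor$, with $w$ replaced by an infinitely differentiable bump. The resulting functions satisfy $\|g\|_\infty\lesssim\eta2^{-is_2}$ and $\|g^{(N)}\|_\infty\lesssim\eta2^{i(N-s_2)}$. By Taylor's theorem they lie in $\mathcal H$, with every $S_k$ empty. So (5.13) gives the order $\nu_2^{-s_2}$.

*Part (c): A Cantor construction.* Let $M$ and $k_*$ be as before, and put $M'=M/C_0$. For large $n$ we have $M'\ge1$. Define
$$f(k)=\lfloor\log_2\min(2^k,M'2^{k\gamma})\rfloor .$$
Then $f(0)=0$, and the increments of $f$ are $0$ or $1$. Start from $\mathcal K_0=\{(0,1]\}$. If $f(k)>f(k-1)$, let $\mathcal K_k$ consist of all children of members of $\mathcal K_{k-1}$. Otherwise let it consist of the left children only, and call the right children *gaps*. Thus $|\mathcal K_k|=2^{f(k)}$, and all gaps are disjoint.

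Any subfamily of one $\mathcal K_i$ has $\xi_k\le M'2^{k\gamma}$. If $\gamma>0$, any finite family of gaps has
$$\xi_k\le2^{f(k)}+\sum_{i\le k}2^{f(i)}\le2M'2^{k\gamma}/(1-2^{-\gamma}).$$
By the choice of $C_0$, Proposition 3.2 applies to both kinds of family.

Place standard pairs in the cells of $\mathcal K_i$. With $i=\lfloor k_*\rfloor$, (5.13) gives the order $\nu_1^{-s_1}\kappa^{1/(2-2\gamma)}$. With $i=\lfloor\log_2\nu_1\rfloor$, it gives $\nu_1^{-s_1}\kappa^{1/p}$. This settles the first and third cases in the definition of $\Phi_p$. It also settles the other two when $L$ is below any given constant. So we may assume that $L$ is large.

Let $\gamma>0$ and $p=2(1-\gamma)$. For $k\ge k_*$ we have $f(k)=\lfloor\log_2M'+k\gamma\rfloor$. Hence the number of levels in $(k_*,\log_2\nu_1]$ that have gaps is $(1-\gamma)(\log_2\nu_1-k_*)+O(1)\asymp L$. Place standard pairs in all these gaps. Each such level contributes to $\sum d_H^p$ an amount of order
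$$M2^{i\gamma}2^{-i}(2^i/n)^{p/2}=\kappa\nu_1^{-ps_1}.$$
So (5.13) gives the order $\nu_1^{-s_1}(\kappa L)^{1/p}$.

*Part (d): The case $\gamma=0$, $p\ge2$.* Let $k_0=\lfloor\log_2M'\rfloor$ and $i=\lfloor\log_2\nu'\rfloor$, with $\nu'$ as in Case 3. For large $L$ we have $h=i-k_0\asymp L$ and $h\ge2$. In each cell of level $k_0$, take as candidates the $2^h$ functions $\eta2^{-is_1}w_I$, where $I$ runs over its subcells of level $i$. The divergences are $O(\eta^2n2^{-i(2s_1+1)})=O(\eta^2L)$. Any choice of one subcell from each cell has $\xi_k\le M'$, so Proposition 3.2 applies. Now (5.13) gives the order $(M/\nu')^{1/p}(\nu')^{-s_1}=\nu_1^{-s_1}\Phi_p$. ∎

**Proof of Proposition 4.1.** Put $u=l^{-\gamma}\max(l,\log n)$. Let $i$ be the integer part of $\log_2(n/u)^{1/(2s_1+1)}$, and put $a=\eta2^{-is_1}$. Then $a^22^{-i}\asymp\eta^2u/n$. By concentrating $w$ near a Lebesgue point at which $\psi$ is nonzero, we can arrange that $\int w(x)\psi(x+j_0)\,dx\ne0$ for some integer $0\le j_0<v$.

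Since $\kappa\le n^{-\delta}$, we have $i-\lceil\log_2l\rceil\ge k_*$ for large $n$. Any $l+O(1)$ consecutive cells of level $i$ are covered by $O(1)$ cells of level $i-\lceil\log_2l\rceil$. They therefore include only $O(l^\gamma)$ members of $\mathcal K_i$.

Keep the members of $\mathcal K_i$ whose indices lie in the most populous residue class modulo $\lceil v\rceil+1$. Remove those within $l+3v$ cells of either end of $[0,1]$. The remaining family $\mathcal C$ satisfies
$$|\mathcal C|\asymp C_32^{i\gamma}\lesssim2^in^{-\delta/2},$$
and $g=a\sum_{I\in\mathcal C}w_I$ lies in $\mathcal H$ by Proposition 3.2. It suffices to show that the risk at $g$ is at least of order $|\mathcal C|u/n$, since this is the order claimed.

For an interior block $B$ of level $i$, write $\beta_B$, $\hat\beta_B$ and $\tilde\beta_B$ for the true, empirical and estimated coefficient vectors, and put $\bar\beta_B=E\hat\beta_B$. For interior indices the vectors $(\int\phi_{J'm}\psi_{ij})_m$ are orthonormal in $\mathbb R^n$. They vanish unless $|2^ix_m-j|<v$. Hence the interior $\hat\beta_{ij}$ are independent and normal with variance $\sigma^2/n$, and the Cauchy–Schwarz inequality gives
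$$|\bar\beta_B|^2\lesssim l^\gamma a^22^{-i}\lesssim\eta^2\max(l,\log n)/n.\tag{5.14}$$

Call $B$ *marked* if it contains $j-j_0$ for the index $j$ of some member of $\mathcal C$. Marked blocks are interior. Each such $\psi_{i,j-j_0}$ overlaps only one of the $w_I$, so its squared coefficient is of order $\eta^2u/n$. Call an interior block *null* if $\beta_B=\bar\beta_B=0$. All but $O(|\mathcal C|)$ interior blocks are null, so the number of null blocks is of order $2^i/l$.

By Bessel's inequality, the risk is at least $\sum E|\tilde\beta_B-\beta_B|^2$, summed over interior blocks. Let $\Omega_B=\{|\tilde\beta_B-\beta_B|<|\beta_B|/2\}$. If $P(\Omega_B)\le1/2$ for every marked $B$, the claim follows on summing over marked blocks.

Suppose first that $l\ge\log n$. Since $\tilde\beta_B$ is a multiple of $\hat\beta_B$, the event $\Omega_B$ implies that
$$|\hat\beta_B\cdot\beta_B|/|\beta_B|>\tfrac{\sqrt3}2|\hat\beta_B| .$$
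With probability tending to one, uniformly in $B$, we have $|\hat\beta_B|^2\ge\sigma^2l/(2n)$. By (5.14), for small $\eta$ the left-hand side is at most $\tfrac12\sigma(l/n)^{1/2}$, also with probability tending to one. These three inequalities are incompatible, so $P(\Omega_B)\le1/2$ for large $n$.

Suppose finally that $l<\log n$ and that $P(\Omega_B)>1/2$ for some marked $B$. We use a change of measure of the kind in Brown and Low (1996). Let $B'$ be null, and let $P'$ be the law of the data after the empirical coefficients of $B$ and $B'$ are exchanged. By the symmetry of the estimator, $P'(|\tilde\beta_{B'}|>|\beta_B|/2)>1/2$. By (5.14), for small $\eta$,
$$E(dP'/dP)^2=\exp(2n|\bar\beta_B|^2/\sigma^2)\le n^{\delta/4}.$$
The Cauchy–Schwarz inequality now gives $P(|\tilde\beta_{B'}|>|\beta_B|/2)\ge n^{-\delta/4}/4$. Summing over null blocks, the risk is at least of order $(2^i/l)\,n^{-\delta/4}u/n$. This exceeds $|\mathcal C|u/n$ for large $n$. ∎
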